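\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\def\bR{\mathbf R}
\def\bT{\mathbf T}
\def\cM{\mathcal M}
\def\cX{\mathcal X}
\def\cR{\mathcal R}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cC{\mathcal C}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\g{\mathfrak g}
\def\SU{\mathrm{SU}}
\def\Ric{\mathrm{Ric}}
\def\Hess{\mathrm{Hess}}
\def\Ent{\mathrm{Ent}}
\def\ad{\mathrm{ad}}
\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title[Beyond the Bakry--Emery criterion]
{Beyond the Bakry--Emery criterion for special unitary random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hiai, Petz and Ueda derived free inequalities on the circle from the
Bakry--Emery criterion on $\SU(n)$, which applies to potentials with Hessian
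at least $\rho n$ when $\rho>-1/2$. We show that this range extends to
$\rho>-0.51$ for all smooth potentials. In fact, on every compact connected
semisimple Lie group with its Killing metric, the criterion stays true when
the Ricci curvature is multiplied by $51/50$. For smooth conjugation-invariant
potentials on $\SU(n)$ we find the exact range: the logarithmic Sobolev and
transportation cost inequalities hold with a constant of order $n$, uniformly
in the potential, if and only if $\rho>-1/\log4$. Below this value an explicit
example has spectral gap at most $e^{-cn^2}$ for large $n$, so the factor
$51/50$ cannot be raised above $1/\log2$. We also extend the free
transportation cost inequality to nonlinear semiconvex functionals, with the
same optimal range.
\end{abstract}

\maketitle

\section*{Introduction}

The criterion of Bakry and Emery \cite{BE} says that a probability measure
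$e^{-\Psi}dx/Z$ on a Riemannian manifold satisfies a logarithmic Sobolev
inequality (LSI) when $\Ric+\Hess(\Psi)$ has a positive lower bound. By Otto
and Villani \cite{OV} a transportation cost inequality (TCI) follows. The
constants do not involve the dimension, which makes the criterion well suited
to large random matrices. Biane \cite{Bi} used it to prove a free LSI on
$\bR$. Hiai, Petz and Ueda \cite{HPU} treated the circle $\bT$ by means of
$\SU(n)$, whose Ricci curvature is $n/2$. Their geometric input is the
implication
\[
\Hess(\Psi)\ge\rho n,\quad\rho>-\tfrac12\quad\Longrightarrow\quad
\text{LSI and TCI with constant }\bigl(\rho+\tfrac12\bigr)n,\tag{$*$}
\]
applied to $\Psi(U)=n\Tr\,Q(U)$. It accounts for both the hypothesis
$\rho>-1/2$ and the factor $1+2\rho$ in their free inequalities. Other
approaches to those inequalities are in \cite{HP,LP,Po}, and the criterion is
used on powers of $\SU(n)$ in \cite{HU,SZZ}.

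We ask how far $(*)$ can be improved. For the Haar measure, the refinements of
Rothaus \cite{Ro} gain a factor that tends to $1$ with the dimension. There
are also criteria that allow negative curvature (see \cite{BGL,Wa}), but their
constants involve a diameter, an oscillation or a concentration property of
the measure. We know of no earlier result that gives a constant of order $n$
from the sole assumption $\Hess(\Psi)\ge-n/2$. On spheres the Ricci curvature
is indeed the asymptotically exact threshold (\S\S6.1).

Our first aim is to show that compact groups behave differently. Let $G$ be a
compact connected semisimple Lie group with a multiple of its Killing metric,
so that $\Ric=r$ is constant. In \S2 we prove, for every smooth $\Psi$,
\[
\Hess(\Psi)\ge-K,\quad K<\tfrac{51}{50}r\quad\Longrightarrow\quad
\text{LSI and TCI with constant }\tfrac{51}{50}r-K.
\]
In particular, $\Ric+\Hess(\Psi)\ge0$ already gives the constant $r/50$, and
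the number $1/2$ in $(*)$ may be replaced by $0.51$, also on all powers of
$\SU(n)$. The proof bounds from below the Hessian term which the usual
argument discards. It uses an integral formula for the full curvature tensor,
in the spirit of the eigenvalue estimates for Einstein spaces in \cite{Si}.

Our second aim is to find the exact range for class functions, that is, for
potentials depending only on the eigenvalues. In \S4 and \S5 we prove that an
LSI, or a TCI, holds with a constant $c(\rho)n>0$ for all $n$ and all smooth
class functions with $\Hess(\Psi)\ge\rho n$ if and only if
\[
\rho>-\frac1{\log4}=-0.7213\ldots.
\]
The constant $c(\rho)$ comes from compactness and is not explicit. For each
$\rho<-1/\log4$ we construct class functions with $\Hess(\Psi)\ge\rho n$
whose spectral gap is at most $e^{-cn^2}$ for large $n$. Hence the best number
that can replace $1/2$ in $(*)$ for arbitrary potentials lies between $0.51$
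and $1/\log4$. We do not determine it.

For the potentials $n\Tr\,Q(U)$ of \cite{HPU}, the rate function of the large
deviation principle is strictly convex and has a single minimizer. For general
class functions this is false, and uniqueness is usually imposed as a
hypothesis, as in \cite{BGK}. We obtain it from a convexity inequality for
free entropy, proved in \S3. The same inequality gives the free TCI
\[
\Bigl(\rho+\frac1{\log4}\Bigr)W(\mu,\mu_\cF)^2
\le(\cF-\Sigma)(\mu)-(\cF-\Sigma)(\mu_\cF)
\]
for every continuous functional $\cF$ on the probability measures on $\bT$
that is $\rho$-convex in the sense of \S\S1.4, with $\rho>-1/\log4$. Here
$\Sigma$ is the free entropy and $\mu_\cF$ minimizes $\cF-\Sigma$. This extends
\cite[Theorem 5.1]{HPU}, where $\cF$ is linear and $1/2$ stands in place of
$1/\log4$. The example of \S5 shows that the range is again optimal. Some
remarks are collected in \S6.

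\section{Preliminaries}

\subsection{Functional inequalities}
Let $\nu$ be a probability measure with a smooth positive density on a compact
connected Riemannian manifold, or on a bounded convex open subset of a
Euclidean space. We write $\nu_\Psi$ when the density is proportional to
$e^{-\Psi}$. Put
\[
\Ent(g^2):=\int g^2\log\frac{g^2}{\int g^2\,d\nu}\,d\nu,\qquad
\cE(g):=\int|\nabla g|^2\,d\nu.
\]
For $\lambda>0$, LSI$(\lambda)$ means $\Ent(g^2)\le2\cE(g)/\lambda$ for all
Lipschitz $g$. TCI$(\lambda)$ means $W(\mu,\nu)^2\le S(\mu,\nu)/\lambda$ for
all $\mu$. Here $S$ is the relative entropy and, as in \cite{HPU}, $W^2$ is
the optimal transportation cost for $\frac12d(x,y)^2$, with $d$ the geodesic
distance. The spectral gap is the infimum of $\cE(g)/\mathrm{Var}(g)$. We use
the following standard facts; see \cite[Chapter 5]{BGL} when no other source
is given.
\begin{itemize}
\item[(a)] LSI$(\lambda)$ implies that the spectral gap is at least $\lambda$.
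On a compact manifold it implies TCI$(\lambda)$ \cite{OV}, which in turn gives
$\nu(F-\int F\,d\nu\ge t)\le e^{-\lambda t^2/2}$ for $1$-Lipschitz $F$ and
$t>0$ \cite{BG}.
\item[(b)] On a convex open set, $\Hess(\Psi)\ge\lambda$ implies
LSI$(\lambda)$ for $\nu_\Psi$ \cite{BL}.
\item[(c)] LSI$(\lambda)$ is preserved by products. It becomes
LSI$(\lambda/L^2)$ under an $L$-Lipschitz map, and
LSI$(\lambda e^{-\mathrm{osc}\,\Psi})$ when the density is multiplied by
$e^{-\Psi}$.
\item[(d)] $\Ent(\sum_jg_j^2)\le\sum_j\Ent(g_j^2)$, and
$\Ent((g+a)^2)\le\Ent(g^2)+2\int g^2\,d\nu$ for $a\in\bR$ (Rothaus' lemma).
\end{itemize}

\subsection{Class functions on $\SU(n)$}
The group $\SU(n)$, $n\ge2$, carries the Hilbert--Schmidt metric. Its
conjugacy classes with distinct eigenvalues are parametrized by the convex set
\[
A_n:=\Bigl\{\theta\in\bR^n:\theta_1<\dots<\theta_n<\theta_1+2\pi,\
\sum_j\theta_j=0\Bigr\}.
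\]
For a class function $\Psi$ define
$\psi(\theta):=\frac1n\Psi(\mathrm{diag}(e^{i\theta_1},\dots,e^{i\theta_n}))$
on the hyperplane $\sum_j\theta_j=0$. By the Weyl integration formula, the
eigenvalue distribution of $\nu_\Psi$ is
\begin{equation}\label{weyl}
d\tilde\nu_\Psi(\theta)=\frac1Z\,e^{-n\psi(\theta)}
\prod_{j\ne k}|e^{i\theta_j}-e^{i\theta_k}|\,d\theta\quad\text{on }A_n.
\end{equation}

\begin{lemma}\label{class}
Let $\Psi$ be a smooth class function and $\kappa>0$. Then
$\Hess(\Psi)\ge-\kappa n$ if and only if $\psi+\frac\kappa2|\theta|^2$ is
convex. In that case $v:=\nabla\psi(\theta)$ satisfies
\begin{equation}\label{order}
v_j-v_k\ge-\kappa\delta\quad\text{whenever $\delta>0$ and
$\delta\equiv\theta_j-\theta_k\pmod{2\pi}$}.
\end{equation}
\end{lemma}

\begin{proof}
The convexity is necessary because the diagonal torus is totally geodesic.
Now assume it. Subtract $t$ from $\theta_j$ and add $t$ to $\theta_k$. As a
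function of $t$, $\psi$ has second derivative at least $-2\kappa$ and takes
equal values at $0$ and $\delta$. This gives \eqref{order}.

At a diagonal matrix with distinct eigenvalues, $\Hess(\Psi)$ is the direct
sum of $n\Hess(\psi)$ and of the scalars
$\frac n2(v_j-v_k)\cot\frac{\theta_j-\theta_k}2$ on the $(j,k)$ root planes.
This is seen by differentiating the equivariance of $\nabla\Psi$ under
conjugation. Order $j,k$ so that $\delta$ can be taken in $(0,\pi]$. Then the
scalar is at least $-\kappa n\frac\delta2\cot\frac\delta2\ge-\kappa n$.
Conjugates of such matrices are dense.
\end{proof}

\subsection{Free entropy and equilibrium measures on $\bT$}
Let $\cM(\bT)$ be the set of probability measures on $\bT$, with the weak
topology. Functions on $\bT$ are regarded as $2\pi$-periodic functions of
$\theta$. We write $d\zeta=d\theta/2\pi$ and
$\hat\mu(k)=\int e^{-ik\theta}d\mu$, and $\cH$ for the Hilbert transform,
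whose multiplier is $-i\,\mathrm{sgn}\,k$. The free entropy is
\[
\Sigma(\mu):=\iint\log|\zeta-\eta|\,d\mu(\zeta)\,d\mu(\eta)
=-\sum_{k\ge1}\frac{|\hat\mu(k)|^2}k.
\]
Let $Q$ be a real Lipschitz function, and suppose that
$q:=1-\sum_k|k|\hat Q(k)e^{ik\theta}$ is non-negative. Then $\cH q=Q'$ and
\begin{equation}\label{square}
\int Q\,d\mu-\Sigma(\mu)=\hat Q(0)-\sum_{k\ge1}k|\hat Q(k)|^2
+\sum_{k\ge1}\frac{|\hat\mu(k)-\hat q(k)|^2}k.
\end{equation}
So $\mu_Q:=q\,d\zeta$ is the unique minimizer of the left-hand side, that is,
the equilibrium measure of $Q$. Set
\[
\kappa_0:=\frac1{\log4},\qquad
b_l(\theta):=\sum_{k\ne0}\frac{e^{ik\theta}}{|k|^l}\quad(l=1,2,3).
\]
Then $b_2(\theta)=\frac12(\theta-\pi)^2-\frac{\pi^2}6$ on $[0,2\pi]$, and
\begin{equation}\label{kernel}
b_3''=-b_1=\log|1-e^{i\theta}|^2\le1/\kappa_0.
\end{equation}
We call $Q$ {\it $\kappa$-semiconvex} if $Q+\frac\kappa2\theta^2$ is convex on
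$\bR$. If this holds with $\kappa\le\kappa_0$, then
$\sigma:=(1+Q''/\kappa_0)\,d\zeta$, understood as a distribution, is a
probability measure, and
\begin{equation}\label{sigma}
Q'=-\kappa_0\,b_2'*\sigma,\qquad
q=(1+\kappa_0b_1)*\sigma\ge1-\kappa/\kappa_0.
\end{equation}
In particular $q\ge0$ and $q\in L^3(\bT)$.

\subsection{Monotone parametrizations}
Let $L^2_0$ be the space of real functions of mean zero in $L^2(0,1)$, with
norm $\|\cdot\|$. For $x\in L^2_0$ let $\mu_x$ be the distribution of
$e^{ix}$. Clearly $W(\mu_x,\mu_y)^2\le\frac12\|x-y\|^2$. A real functional
$\cF$ on $\cM(\bT)$ is called {\it $\rho$-convex} if
$\cF(\mu_x)-\frac\rho2\|x\|^2$ is convex on $L^2_0$. For example,
$\int Q\,d\mu$ is $\rho$-convex when $Q''\ge\rho$. A bounded functional can be
$\rho$-convex only if $\rho\le0$.

Let $\cX$ be the set of $x\in L^2_0$ whose extension to $\bR$ by
$x(t+1)=x(t)+2\pi$ is non-decreasing. It is convex and compact, and its
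elements are bounded by $2\pi$. Every $\mu\in\cM(\bT)$ equals $\mu_x$ for some
$x\in\cX$, since shifting the variable of a quantile function by $s$ changes
its mean by $2\pi s$. Lifts with equal means also underlie the modified
Wasserstein distance of \cite{Po}. If $x\in\cX$ and $\mu_x$ has no atoms, then
$x$ is strictly increasing. In this case every $y\in\cX$ can be written as
$T\circ x$, with $T$ non-decreasing and $T(\theta+2\pi)=T(\theta)+2\pi$.

\section{LSI for arbitrary potentials}

In this section $G$ is a compact connected semisimple Lie group with Lie
algebra $\g$. The metric is a negative multiple of the Killing form, so that
$\Ric=r$ for a constant $r>0$. The groups $\SU(n)^m$ are examples, with
$r=n/2$. We start from the integrated form of the Bakry--Emery criterion.

\begin{thm}[Bakry and Emery \cite{BE}; see {\cite[\S5.7]{BGL}}]\label{BEthm}
Let $\Psi$ be a smooth function on a compact connected Riemannian manifold,
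and let $\lambda>0$. If
\[
\int\Bigl(\|\Hess(f)\|_{HS}^2+(\Ric+\Hess(\Psi))(\nabla f,\nabla f)\Bigr)
e^f\,d\nu_\Psi\ge\lambda\int|\nabla f|^2e^f\,d\nu_\Psi
\]
for all smooth $f$, then $\nu_\Psi$ satisfies {\rm LSI}$(\lambda)$.
\end{thm}

We identify vector fields with $\g$-valued functions by left translation.

\begin{thm}\label{general}
Let $\Psi$ be a smooth function on $G$ with $\Hess(\Psi)\ge-K$, and put
$\omega:=(2r)^{-1}\sup_G\|\ad_{\nabla\Psi}\|_{op}$. Then $\omega\le\pi K/r$,
and $\nu_\Psi$ satisfies {\rm LSI}$(\lambda)$ and {\rm TCI}$(\lambda)$ with
\begin{equation}\label{lambda}
\lambda=r-K+\frac r9\Bigl(\sqrt{\omega^2+3}-\omega\Bigr)^2,
\end{equation}
provided this number is positive. In particular, if $K<\frac{51}{50}r$, both
inequalities hold with the constant $\frac{51}{50}r-K$.
\end{thm}

The statement is invariant under scaling of the metric, so we assume $r=1/2$.
Let $(e_a)$ be an orthonormal basis of $\g$ and
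$c_{abc}:=\la[e_a,e_b],e_c\ra$. The normalization means
$\sum_a\ad_{e_a}^2=-2$, or equivalently $\|\ad_Y\|_{HS}^2=2|Y|^2$. On
$\mathrm{End}(\g)$ with the Hilbert--Schmidt inner product, consider
\[
\cR S:=-\sum_a\ad_{e_a}\,S\,\ad_{e_a}.
\]
This operator is self-adjoint and commutes with transposition.

\begin{lemma}\label{R}
One has $\cR\,\ad_Y=\ad_Y$ for $Y\in\g$, and $-1\le\cR\le2$ on symmetric
endomorphisms.
\end{lemma}

\begin{proof}
We have $-\sum_a[\ad_{e_a},[\ad_{e_a},S]]=4S-2\cR S$. For $S=\ad_Y$ the
left-hand side is $2\,\ad_Y$, which proves the first claim. If $S$ is
symmetric, choose the basis so that $Se_a=s_ae_a$. Then
$\la S,\cR S\ra=\sum c_{abc}^2s_bs_c$, and the bounds follow from
\[
\sum c_{abc}^2(s_b-s_c)^2=4\|S\|_{HS}^2-2\la S,\cR S\ra,\quad
\sum c_{abc}^2(s_a+s_b+s_c)^2=6\|S\|_{HS}^2+6\la S,\cR S\ra.\qedhere
\]
\end{proof}

\begin{lemma}\label{identities}
For smooth $f$ put $X:=\nabla f$, $H:=\Hess(f)$, $P:=-\ad_X^2$ and
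$B:=\ad_{\nabla\Psi}\,\ad_X$. With norms and inner products taken in
$L^2(e^f\nu_\Psi)$,
\begin{align}
\la H,\ \cR H+P+B\ra&=\tfrac12\|X\|^2,\label{I}\\
\la P,\ (3\cR-1)H+P+B\ra&=0.\label{II}
\end{align}
\end{lemma}

\begin{proof}
In this proof the inner products are pointwise. Let $V:=X-\nabla\Psi$, so that
$-\ad_V\ad_X=P+B$. For every vector field $Z$, the function
$\mathrm{div}\,Z+\la Z,V\ra$ has integral zero against $e^f\nu_\Psi$, where
$\mathrm{div}\,Z=\sum_ae_a\la Z,e_a\ra$. Let $DY$ be the derivative of the
$\g$-valued function $X$ along the left-invariant field $Y$. Since
$e_ae_bf=H_{ab}+\frac12[e_a,e_b]f$, we have $D=H+\frac12\ad_X$.

First define $Z$ by $\la Z,Y\ra:=\sum_b\la[Y,e_b],[X,De_b]\ra$. Then
\[
\mathrm{div}\,Z=\sum_{a,b}\la[e_a,e_b],[De_a,De_b]\ra
+\sum_{a,b}\la[e_a,e_b],[X,e_ae_bX]\ra.
\]
The first sum is $\la D,\cR D\ra$, which equals $\la H,\cR H\ra+\frac12|X|^2$
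by Lemma \ref{R}. As differential operators, $\sum_{a,b}c_{abc}e_ae_b=e_c$.
Hence the second sum is $\tr(\ad_XD)=-|X|^2$. Moreover $\tr(\ad_V\ad_X^2)=0$,
as $\ad_V$ is antisymmetric and $\ad_X^2$ is symmetric. Therefore
\[
\la Z,V\ra=-\tr(\ad_V\ad_XD)=\la H,P+B\ra,
\]
and \eqref{I} follows.

Next define $Z$ by $\la Z,Y\ra:=\tr(\ad_X^3\ad_Y)$. Then
$\la Z,V\ra=\la P,P+B\ra$ and $\mathrm{div}\,Z=\sum_a\beta(De_a,e_a)$, where
$\beta$ is the symmetric bilinear form with
\[
\beta(Y,Y)=2\,\tr(\ad_X^2\ad_Y^2)+\tr\bigl((\ad_X\ad_Y)^2\bigr)
=3\,\tr(\ad_X^2\ad_Y^2)+\tfrac12\tr\bigl(\ad_{[X,Y]}^2\bigr).
\]
Now $\tr(\ad_X^2\ad_Y^2)=\sum_a\la P[e_a,Y],[e_a,Y]\ra=\la(\cR P)Y,Y\ra$,
while the last term above is $-|[X,Y]|^2=-\la PY,Y\ra$. Thus
$\mathrm{div}\,Z=\la H,(3\cR-1)P\ra$, which gives \eqref{II}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Fix $g\in G$ and a maximal abelian subalgebra containing $\nabla\Psi(g)$. The
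non-zero eigenvalues of $\ad_{\nabla\Psi(g)}$ have the form
$i\la\alpha,\nabla\Psi(g)\ra$ with $\alpha$ a root. The vector
$Y:=4\pi\alpha/|\alpha|^2$ satisfies $\exp Y=1$. Along the closed geodesic
$g\exp(tY)$ the Hessian bound gives
\[
0=\Psi(g\exp Y)-\Psi(g)\ge\la Y,\nabla\Psi(g)\ra-\tfrac K2|Y|^2.
\]
Hence $\la\alpha,\nabla\Psi(g)\ra\le2\pi K$ for every root, and so
$\omega\le2\pi K=\pi K/r$.

Now use the notation of Lemma \ref{identities}, with $f$ non-constant, and put
$T:=(3\cR-1)H+B$. Identity \eqref{II} says that $\|P+T/2\|=\|T\|/2$. Thus
$\la H,P\ra\le\frac12\|H\|\|T\|-\frac12\la H,T\ra$. Inserting this in
\eqref{I}, we get
\begin{align*}
\tfrac12\|X\|^2
&\le\tfrac12\la H,(1-\cR)H\ra+\tfrac12\|H\|\,\|(3\cR-1)H\|+\|H\|\,\|B\|\\
&\le\la H,\varphi(\cR)H\ra+\|H\|\,\|B\|,
\end{align*}
where $\varphi(t):=\frac12(1-t)+1+\frac1{16}(3t-1)^2$. This function is
convex, $\varphi(-1)=3$ and $\varphi(2)<3$. So $\varphi(\cR)\le3$ on symmetric
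endomorphisms. Also $\|B\|\le\sqrt2\,\omega\|X\|$. The ratio $h:=\|H\|/\|X\|$
therefore satisfies $3h^2+\sqrt2\,\omega h\ge\frac12$, that is,
\[
h^2\ge\tfrac1{18}\bigl(\sqrt{\omega^2+3}-\omega\bigr)^2.
\]
Theorem \ref{BEthm} and fact (a) yield \eqref{lambda}. Finally, if
$K<\frac{51}{50}r$, then $\omega<3.21$ and $\sqrt{\omega^2+3}-\omega>0.43$.
The last term of \eqref{lambda} then exceeds $r/50$.
\end{proof}

\section{Free TCI for nonlinear functionals}

In this section we prove the following extension of
\cite[Theorem 5.1]{HPU}. The proposition and lemmas leading to it will be used
again in \S4.

\begin{thm}\label{freeTCI}
Let $\cF$ be a continuous $\rho$-convex functional on $\cM(\bT)$ with
$\rho>-\kappa_0$. Then $\cF-\Sigma$ has a unique minimizer $\mu_\cF$, and for
all $\mu\in\cM(\bT)$,
\[
(\rho+\kappa_0)\,W(\mu,\mu_\cF)^2\le(\cF-\Sigma)(\mu)-(\cF-\Sigma)(\mu_\cF).
\]
\end{thm}

The function $-\Sigma(\mu_x)-\frac14\|x\|^2$ is convex on $\cX$, which is the
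counterpart of $\Ric=n/2$; compare \cite{Po}. The next proposition gives a
better supporting paraboloid at the equilibrium measures of semiconvex
potentials. Its proof transports the measure $\sigma$ of \eqref{sigma}
together with $\mu_Q$. This device is related to Toland's duality \cite{To}
and to the free Pr\'ekopa--Leindler inequality of \cite{HP}.

\begin{prop}\label{support}
Let $Q$ be $\kappa_0$-semiconvex, and let $x\in\cX$ satisfy $\mu_x=\mu_Q$. Then
for every $y\in\cX$,
\[
-\Sigma(\mu_y)\ge-\Sigma(\mu_x)-\la Q'(x),y-x\ra+\frac{\kappa_0}2\|y-x\|^2.
\]
\end{prop}

\begin{proof}
For $\mu,\tau\in\cM(\bT)$, expanding
$\sum_{k\ge1}\frac1k|\hat\mu(k)-\kappa_0\hat\tau(k)/k|^2\ge0$ gives
\begin{equation}\label{dual}
-\Sigma(\mu)\ge\kappa_0\iint b_2(\theta-a)\,d\mu(\theta)\,d\tau(a)
-\frac{\kappa_0^2}2\iint b_3(\theta-a)\,d\tau(\theta)\,d\tau(a).
\end{equation}
By \eqref{sigma}, equality holds for $(\mu,\tau)=(\mu_Q,\sigma)$. Write
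$y=T\circ x$ as in \S\S1.4, and set $\phi(\theta):=T(\theta)-\theta$ and
$\delta:=\phi(\theta)-\phi(a)$. The function $\phi$ is bounded and periodic,
and $\int\phi\,d\mu_Q=0$.

If $\theta-a$ lies in $(2\pi j,2\pi j+2\pi)$, then $T(\theta)-T(a)$ lies in
the closure of this interval, on which $b_2$ is quadratic. Hence
\[
b_2(T(\theta)-T(a))=b_2(\theta-a)+b_2'(\theta-a)\delta+\delta^2/2
\]
almost everywhere for $\mu_Q\otimes\sigma$. By \eqref{kernel} we also have,
everywhere,
\[
b_3(T(\theta)-T(a))\le b_3(\theta-a)+b_3'(\theta-a)\delta
+\delta^2/(2\kappa_0).
\]
Apply \eqref{dual} to the images of $\mu_Q$ and $\sigma$ under $T$, and insert
these two formulas. The terms without $\delta$ give $-\Sigma(\mu_Q)$. Since
$b_2'$ and $b_3'$ are odd, the terms linear in $\delta$ give
\[
\kappa_0\int(b_2'*\sigma)\phi\,d\mu_Q
+\kappa_0\int\bigl(b_2'*\mu_Q-\kappa_0\,b_3'*\sigma\bigr)\phi\,d\sigma
=-\int Q'\phi\,d\mu_Q,
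\]
by \eqref{sigma}. The quadratic terms give
\[
\frac{\kappa_0}2\iint\delta^2\,d\mu_Q\,d\sigma
-\frac{\kappa_0}4\iint\delta^2\,d\sigma\,d\sigma
=\frac{\kappa_0}2\int\phi^2\,d\mu_Q
+\frac{\kappa_0}2\Bigl(\int\phi\,d\sigma\Bigr)^2.
\]
As $\int\phi^2\,d\mu_Q=\|y-x\|^2$, the proposition follows.
\end{proof}

For $x\in\cX$, $w\in L^2_0$ and a smooth real periodic function $\xi$, put
\[
D_\xi(x,w):=\iint\frac{\xi(\theta)-\xi(a)}2\cot\frac{\theta-a}2
\,d\mu_x(\theta)\,d\mu_x(a)-\int_0^1\xi(x(t))w(t)\,dt,
\]
the first integrand being $\xi'(\theta)$ on the diagonal. This is continuous
in $(x,w)$, affine in $w$ and linear in $\xi$. We call $(x,w)$
{\it stationary} if $D_\xi(x,w)=0$ for all $\xi$.

\begin{lemma}\label{separation}
Let $x\in\cX$ and let $\cC\subset L^2_0$ be convex and weakly compact. If no
pair $(x,w)$ with $w\in\cC$ is stationary, then there is a $\xi$ such that
$D_\xi(x,w)>2$ for all $w\in\cC$.
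\end{lemma}

\begin{proof}
By compactness, finitely many of the functions $D_\xi(x,\cdot)$ have no common
zero in $\cC$. They map $\cC$ onto a compact convex subset of a Euclidean
space which misses the origin. Separate the two by a linear functional.
\end{proof}

The next lemma combines the usual quadratic loop equation with a superharmonic
comparison function, in the manner of Pichorides \cite{Pi}.

\begin{lemma}\label{stationary}
Let $0<\kappa\le\kappa_0$, and let $(x,w)$ be stationary with
$x+w/\kappa\in\cX$. Then $\mu_x=\mu_Q$ and $w=Q'(x)$ for some
$\kappa$-semiconvex $Q$.
\end{lemma}

\begin{proof}
Let $m_k:=\hat\mu_x(k)$ and $\Phi(z):=1+2\sum_{k\ge1}m_kz^k$ for $|z|<1$. The
real part of $\Phi$ is the Poisson integral of $\mu_x$. Stationarity for the
real and imaginary parts of $e^{-ik\theta}$ reads
$m_k+\sum_{j=1}^{k-1}m_jm_{k-j}=i\int e^{-ikx}w\,dt$. Equivalently,
\begin{equation}\label{loop}
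\Phi(z)^2-1=2i\int_0^1\frac{e^{ix(t)}+z}{e^{ix(t)}-z}\,w(t)\,dt.
\end{equation}
The function $w$ is bounded, and the imaginary part of \eqref{loop} gives
$|\mathrm{Im}\,\Phi|\le\|w\|_\infty$. By M.~Riesz' theorem $\Phi$ belongs to
the Hardy space $H^3$. Thus $\mu_x=p\,d\zeta$ with $p\in L^3$.

Since $\mu_x$ has no atoms, $x+w/\kappa=T\circ x$ as in \S\S1.4. Hence
$w=Q'(x)+c$ for a $\kappa$-semiconvex $Q$ and a constant $c$. Boundary values
in \eqref{loop} give $p\,\cH p=p\,(Q'+c)$ almost everywhere. Let $q\ge0$ be
the density of $\mu_Q$ and $u:=p-q$. Then $\cH u=c$ almost everywhere on
$\{p>0\}$, and this set contains $\{u>0\}$.

The function $\gamma(a+ib):=\max(a,0)(a^2-3b^2)$ is superharmonic on the
plane. Indeed, it is harmonic off the line $a=0$, and its $a$-derivative jumps
by $-3b^2$ across that line. Let $Z\in H^3$ have boundary values
$u+i(\cH u-c)$. Then
\[
\int\max(u,0)^3\,d\zeta=\int\gamma(Z)\,d\zeta\le\gamma(Z(0))=\gamma(-ic)=0.
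\]
Since $u$ has mean zero, $u=0$, and then $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{freeTCI}]
We may assume $\kappa:=-\rho>0$, the case $\rho=0$ following in the limit.
By upper semicontinuity of $\Sigma$ there is a minimizer $\mu_x$ with
$x\in\cX$. Its free entropy is finite, so $x$ is strictly increasing. Let $\cC$
be the set of $w\in L^2_0$ such that
\begin{equation}\label{subgradient}
\cF(\mu_y)\ge\cF(\mu_x)+\la w,y-x\ra-\frac\kappa2\|y-x\|^2
\quad\text{for all }y\in L^2_0.
\end{equation}
This is a translate of the subdifferential of a continuous convex function.
So it is non-empty, convex and weakly compact, and the one-sided derivative of
$\cF(\mu_x)$ in a direction $h$ is $\max_{w\in\cC}\la w,h\ra$. In the
direction $\xi(x)-\int\xi(x)\,dt$, the derivative of $\cF-\Sigma$ is therefore
$-\min_{w\in\cC}D_\xi(x,w)$, and it must be non-negative. By Lemma
\ref{separation}, $(x,w)$ is stationary for some $w\in\cC$.

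Extend $w$ with period $1$, and let $s<t<s+1$ be Lebesgue points of $w$ and
continuity points of $x$. Obtain $y$ from $x$ by interchanging its values on
$(s,s+\eps)$ and $(t,t+\eps)$, and likewise on their integer translates. Then
$\mu_y=\mu_x$. Dividing \eqref{subgradient} by $\eps$ and letting $\eps\to0$
gives $w(t)-w(s)\ge-\kappa(x(t)-x(s))$. Thus $x+w/\kappa\in\cX$, and Lemma
\ref{stationary} applies. Adding \eqref{subgradient} to Proposition
\ref{support}, we obtain
\[
(\cF-\Sigma)(\mu_y)-(\cF-\Sigma)(\mu_x)\ge\frac{\kappa_0-\kappa}2\|y-x\|^2
\quad\text{for all }y\in\cX.
\]
Both assertions follow.
\end{proof}

\section{LSI for class functions}

We now return to matrices of finite size.

\begin{thm}\label{sharp}
For $\rho\le0$ the following are equivalent.
\begin{itemize}
\item[(i)] $\rho>-1/\log4$.
\item[(ii)] There is a $c>0$ such that $\nu_\Psi$ satisfies {\rm LSI}$(cn)$ for
every $n\ge2$ and every smooth class function $\Psi$ on $\SU(n)$ with
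$\Hess(\Psi)\ge\rho n$.
\item[(iii)] The same statement holds with {\rm TCI}$(cn)$.
\end{itemize}
\end{thm}

The implication (ii) $\Rightarrow$ (iii) is fact (a), and
(iii) $\Rightarrow$ (i) follows from Theorem \ref{example} below. For the
remaining one we need a lower bound on the Hessian of the logarithmic energy
near an equilibrium measure.

\begin{lemma}\label{local}
Let $\kappa<\kappa'<\kappa_0$, let $Q$ be $\kappa$-semiconvex, and let
$x\in\cX$ satisfy $\mu_x=\mu_Q$. There is an open ball $O$ about $x$ in $\cX$
such that, with the convention $0/0=0$,
\[
\int_0^1\!\!\int_0^1\frac{(h(s)-h(t))^2}{|e^{iy(s)}-e^{iy(t)}|^2}\,ds\,dt
\ge\kappa'\|h\|^2\quad\text{for all }y\in O,\ h\in L^2_0.
\]
\end{lemma}

\begin{proof}
We first show that, for all $\phi\in L^2(\mu_Q)$,
\begin{equation}\label{poincare}
\iint\frac{(\phi(\zeta)-\phi(\eta))^2}{|\zeta-\eta|^2}\,d\mu_Q\,d\mu_Q
\ge\frac{\kappa_0}2\iint(\phi(\zeta)-\phi(\eta))^2\,d\mu_Q\,d\mu_Q.
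\end{equation}
For smooth $\phi$, which we may center, this is the term of order $\eps^2$ in
Proposition \ref{support} with $y=x+\eps\phi(x)$. In general, recall from
\eqref{sigma} that $q$ is bounded away from zero. If the left-hand side is
finite, then $\phi$ lies in the Sobolev space $H^{1/2}(\bT)$, in which smooth
functions are dense. For $0<r<1$ the Poisson integral $Q_r$ is
$\kappa$-semiconvex, and its equilibrium density is the Poisson integral $q_r$,
which is bounded. So \eqref{poincare} holds for $\phi$ with $Q_r$ in place of
$Q$. From $|1-r\zeta|^2\ge r|1-\zeta|^2$ and \eqref{sigma} we get
$q_r\le q-\kappa_0\log r\le2q$ for $r$ near $1$. Dominated convergence as
$r\to1$ proves \eqref{poincare}.

Suppose the lemma fails along $y_l\to x$ and unit vectors $h_l$. We may assume
$h_l\to h$ weakly. The extension of $x$ to $\bR$ is continuous because $\mu_Q$
has full support. By monotonicity, $y_l\to x$ uniformly. Put
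\[
k_M(s,t):=\min\bigl\{M,|e^{ix(s)}-e^{ix(t)}|^{-2}\bigr\},\quad
J_M(h):=\iint k_M(s,t)(h(s)-h(t))^2\,ds\,dt.
\]
Then $\limsup_lJ_M(h_l)\le\kappa'$ for each $M$. For large $M$ we have
$\int k_M(s,t)\,dt\ge1$ for all $s$, again because $q$ is bounded away from
zero. The integral operator with kernel $k_M$ is compact, so
\[
J_M(h_l)=J_M(h)+J_M(h_l-h)+o(1)\ge J_M(h)+2(1-\|h\|^2)+o(1).
\]
Let $l\to\infty$ and then $M\to\infty$, and apply \eqref{poincare} to
$\phi=h\circ x^{-1}$. This gives
$\kappa'\ge\kappa_0\|h\|^2+2(1-\|h\|^2)\ge\kappa_0$, a contradiction.
\end{proof}

The proof below combines convexity near one point with an estimate of Lyapunov
type elsewhere. This scheme is familiar from \cite{CGW,MS}.

\begin{proof}[Proof of Theorem \ref{sharp}, {\rm(i) $\Rightarrow$ (ii)}]
Fix $0<\kappa<\kappa'<\kappa_0$ with $\kappa\ge-\rho$. For fixed $n$, the
gradient bound in Theorem \ref{general} bounds the oscillation of $\Psi$. By
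fact (c), the LSI then holds with a constant depending only on $n$. It is
therefore enough to take any sequence of admissible potentials $\Psi_n$, with
$n\to\infty$ along some set of integers, and to prove LSI$(cn)$ along a
subsequence for some $c>0$.

The measure $\nu_{\Psi_n}$ is the image of
$\tilde\nu_{\Psi_n}\otimes\text{Haar}$ under the $2$-Lipschitz map
$(\theta,V)\mapsto V\mathrm{diag}(e^{i\theta_j})V^*$, and the Haar measure
satisfies LSI$(n/2)$. So it suffices to treat
$\tilde\nu_n:=\tilde\nu_{\Psi_n}$. Below, $\Ent$ and $\cE$ refer to
$\tilde\nu_n$, and $C$ may depend on the sequence but not on $n$ or on the
test function. We identify $\theta\in\bR^n$ with the step function equal to
$\theta_j$ on $(\frac{j-1}n,\frac jn]$. Then $A_n\subset\cX$ and
$\|\theta\|^2=|\theta|^2/n$.

\medskip\noindent
{\it Step 1. There is at most one limiting critical point.}
By \eqref{order}, the graph of $\nabla\psi_n$ over $A_n$ lies in the compact
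set $\{(x,w):x\in\cX,\ x+w/\kappa\in\cX\}$. Along a subsequence, the closures
of these graphs converge in the Hausdorff metric to a set $\cG$. Let $\cC(x)$
be the closed convex hull of $\{w:(x,w)\in\cG\}$. It is contained in the
compact convex set $\kappa(\cX-x)$. The convexity of
$\psi_n+\frac\kappa2|\theta|^2$ gives, on passing to limits and convex hulls,
\begin{equation}\label{monotone}
\la w'-w,x'-x\ra\ge-\kappa\|x'-x\|^2
\quad\text{for }w\in\cC(x),\ w'\in\cC(x').
\end{equation}
Call $x$ {\it critical} if $(x,w)$ is stationary for some $w\in\cC(x)$. Let
$(x,w)$ and $(x',w')$ be two such pairs. By Lemma \ref{stationary},
Proposition \ref{support} applies at both $x$ and $x'$. Adding the two
inequalities gives $\la w'-w,x'-x\ra\le-\kappa_0\|x'-x\|^2$. With
\eqref{monotone} this forces $x=x'$.

\medskip\noindent
{\it Step 2. An estimate near a non-critical point.}
Let $x$ be non-critical, and take $\xi$ from Lemma \ref{separation} with
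$\cC=\cC(x)$. There is an open neighborhood $O$ of $x$ such that
$D_\xi(\theta,\nabla\psi_n(\theta))\ge2$ on $O\cap A_n$ for all large $n$.
Otherwise we would obtain a point $(x,w)\in\cG$ with $D_\xi(x,w)\le2$.

Consider the vector field $Y_j:=\xi(\theta_j)-\frac1n\sum_k\xi(\theta_k)$ on
$A_n$, which satisfies $|Y|\le C\sqrt n$. By \eqref{weyl}, its divergence with
respect to $\tilde\nu_n$ is
\[
n^2D_\xi(\theta,\nabla\psi_n(\theta))-\frac1n\sum_j\xi'(\theta_j).
\]
This is at least $n^2$ on $O\cap A_n$ for large $n$. Let $g$ be Lipschitz and
vanish outside $O$. The density of $\tilde\nu_n$ vanishes on $\partial A_n$, so
integration by parts gives
$n^2\int g^2\,d\tilde\nu_n\le2\int|g||Y||\nabla g|\,d\tilde\nu_n$. Hence
\begin{equation}\label{away}
\int g^2\,d\tilde\nu_n\le Cn^{-3}\cE(g).
\end{equation}

\medskip\noindent
{\it Step 3. The spectral gap.}
Let $O_0$ be the ball of Lemma \ref{local} about the critical point, or the
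empty set if there is none. Cover $\cX\setminus O_0$ by finitely many sets
$O_1,\dots,O_l$ from Step 2. Choose Lipschitz functions $\chi_0,\dots,\chi_l$
on $\cX$, supported in the respective $O_j$, with $\sum_j\chi_j^2=1$. On $A_n$
we have $|\nabla\chi_j|^2\le C/n$. So for Lipschitz $g$ the functions
$g_j:=\chi_jg$ satisfy
\begin{equation}\label{cutoff}
\cE(g_j)\le2\cE(g)+\frac Cn\int g^2\,d\tilde\nu_n.
\end{equation}
With \eqref{away} this yields
\begin{equation}\label{outside}
\int_{A_n\setminus O_0}g^2\,d\tilde\nu_n
\le Cn^{-3}\cE(g)+Cn^{-4}\int g^2\,d\tilde\nu_n.
\end{equation}
Taking $g=1$ shows that $\tilde\nu_n(O_0)\to1$. In particular, the critical
point exists.

The Hessian of minus the logarithm of the density \eqref{weyl}, evaluated at a
vector $h$ with $\sum_jh_j=0$, is
\begin{equation}\label{hessian}
n\,\Hess(\psi_n)(h,h)
+\sum_{j\ne k}\frac{(h_j-h_k)^2}{|e^{i\theta_j}-e^{i\theta_k}|^2}.
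\end{equation}
By Lemma \ref{local} it is at least $(\kappa'-\kappa)n|h|^2$ on the convex set
$O_0\cap A_n$. By fact (b), $\tilde\nu_n$ conditioned on $O_0$ satisfies
LSI$((\kappa'-\kappa)n)$. From now on let $\int_{O_0}g\,d\tilde\nu_n=0$. The
spectral gap of the conditioned measure and \eqref{outside} give
\begin{equation}\label{gap}
\int g^2\,d\tilde\nu_n\le\frac{1+o(1)}{(\kappa'-\kappa)n}\,\cE(g).
\end{equation}
In particular, \eqref{cutoff} becomes $\cE(g_j)\le C\cE(g)$.

\medskip\noindent
{\it Step 4. The entropy.}
The LSI on $O_0$ and \eqref{gap} give
\[
\Ent(g_0^2)\le\frac{2\cE(g_0)}{(\kappa'-\kappa)n}
+\log\frac1{\tilde\nu_n(O_0)}\int g_0^2\,d\tilde\nu_n\le\frac Cn\cE(g).
\]
For $j\ge1$ we use the probability measure $\nu'$ proportional to
$e^{-n|\theta|^2}\tilde\nu_n$. By \eqref{hessian} and fact (b), it satisfies
LSI$(n)$ on all of $A_n$. Since $|\theta|^2\le4\pi^2n$, the function
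$F:=\log(d\tilde\nu_n/d\nu')$ satisfies $|F|\le Cn^2$ and
$|\nabla F|^2\le Cn^3$. Applying the LSI for $\nu'$ to $g_je^{F/2}$ and then
using \eqref{away}, we get
\[
\Ent(g_j^2)\le\frac4n\cE(g_j)+Cn^2\int g_j^2\,d\tilde\nu_n\le\frac Cn\cE(g).
\]
By fact (d) and \eqref{gap}, $\Ent((g+a)^2)\le C\cE(g)/n$ for every $a\in\bR$
and all large $n$. Every Lipschitz function has the form $g+a$, so the proof
is complete.
\end{proof}

\section{An example with a phase transition}

We now show that Theorems \ref{freeTCI} and \ref{sharp} stop at $-\kappa_0$.
Let $\kappa_0\le\kappa\le0.9$. For $s\in J:=[\pi/3,2\pi/3]$ define
\[
Q_s(\theta):=\max_{j\in\mathbf Z}\Bigl\{(-1)^j\frac{\kappa\pi}2
\Bigl(s-\frac\pi2\Bigr)-\frac\kappa2(\theta-j\pi)^2\Bigr\},\qquad
\cF_\kappa(\mu):=\min_{s\in J}\int Q_s\,d\mu.
\]
On the circle, $Q_s$ consists of two concave parabolic arcs meeting at $\pm s$.
Thus $\cF_\kappa$ lets the measure choose the position of the two corners.

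\begin{thm}\label{example}
The functional $\cF_\kappa$ is continuous and $(-\kappa)$-convex. There are
smooth class functions $\Psi_n$ on $\SU(n)$ with $\Hess(\Psi_n)\ge-\kappa n$
and $|\Psi_n(U)-n^2\cF_\kappa(\mu_U)|\le1$, where $\mu_U$ is the empirical
eigenvalue distribution of $U$. Moreover:
\begin{itemize}
\item[(1)] If $\kappa=\kappa_0$, then $\cF_\kappa-\Sigma$ has a unique
minimizer, but the inequality of Theorem \ref{freeTCI} holds with no positive
constant in place of $\rho+\kappa_0$. There is no $c>0$ for which all
$\nu_{\Psi_n}$ satisfy {\rm TCI}$(cn)$.
\item[(2)] If $\kappa_0<\kappa\le0.9$, then $\cF_\kappa-\Sigma$ has at least two
minimizers. For some $c>0$, the spectral gap of $\nu_{\Psi_n}$ is at most
$e^{-cn^2}$ for all large $n$.
\end{itemize}
\end{thm}

\begin{proof}
Continuity is clear. The function $Q_s(\theta)+\frac\kappa2\theta^2$ is a
maximum of affine functions of $(s,\theta)$, hence jointly convex. Minimizing
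a jointly convex function over $s$ preserves convexity, so $\cF_\kappa$ is
$(-\kappa)$-convex.

On the diagonal torus of $\SU(n)$, convolve $n^2\cF_\kappa(\mu_U)$ with a
non-negative symmetric trigonometric polynomial of integral $1$, chosen so that
the function changes by at most $1$. The result is a symmetric trigonometric
polynomial, so it extends to a smooth class function $\Psi_n$. Convolution
preserves the convexity condition in Lemma \ref{class}, and hence
$\Hess(\Psi_n)\ge-\kappa n$.

On one period, $Q_s''=-\kappa+\kappa\pi(\delta_s+\delta_{-s})$. Thus
$\hat Q_s(k)=-\kappa\cos(ks)/k^2$ for $k\ne0$. The function $q$ of \S\S1.3 is
\[
1-\kappa\log|2\cos\theta-2\cos s|\ge1-0.9\log3>0.
\]
So it is the density of the equilibrium measure $\mu_{Q_s}$. With
$m(\mu):=\int\cos\theta\,d\mu$ we have $m(\mu_{Q_s})=\kappa\cos s$. By
\eqref{square}, the minimum of $\int Q_s\,d\mu-\Sigma(\mu)$ is
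\[
E(s)=\hat Q_s(0)-\kappa^2\sum_{k\ge1}\frac{\cos^2ks}{k^3}.
\]
The definition of $Q_s$ gives $\frac d{ds}\hat Q_s(0)=\kappa(s-\pi/2)$.
Consequently
\begin{equation}\label{E}
E(\pi-s)=E(s),\qquad E''(s)=\kappa-\kappa^2\log(4\sin^2s).
\end{equation}

Under the Haar measure of $\SU(n)$, $\mu_U$ satisfies the large deviation
principle with speed $n^2$ and rate function $-\Sigma$
\cite[Theorem 1.2]{HPU}. By Varadhan's lemma \cite{DZ}, under $\nu_{\Psi_n}$
it does so with rate function $I:=\cF_\kappa-\Sigma-\min_JE$. We have
$I(\mu_{Q_s})\le E(s)-\min_JE$. The zeros of $I$ are exactly the $\mu_{Q_s}$
for which $s$ minimizes $E$. The function
$m_n(U):=m(\mu_U)=\frac1n\mathrm{Re}\,\Tr\,U$ is $n^{-1/2}$-Lipschitz.

(1) Here \eqref{E} reads $E''(s)=-2\kappa_0^2\log\sin s$. So $\pi/2$ is the
unique minimizer of $E$, and
\[
I(\mu_{Q_s})=O\bigl((s-\pi/2)^4\bigr),\qquad
W(\mu_{Q_s},\mu_{Q_{\pi/2}})^2\ge\tfrac12\kappa_0^2\cos^2s.
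\]
This rules out the free TCI. Also $\int m_n\,d\nu_{\Psi_n}\to0$. If TCI$(cn)$
held, fact (a) would give
\[
\limsup_{n\to\infty}\frac1{n^2}\log\nu_{\Psi_n}(m_n>t)\le-\frac{ct^2}2
\quad\text{for }t>0.
\]
Take $t=\frac12\kappa_0\cos s$ with $s<\pi/2$. The large deviation lower bound
then gives $c\kappa_0^2\cos^2s\le8I(\mu_{Q_s})$, which is false for $s$ near
$\pi/2$.

(2) Now $E''(\pi/2)<0$. The minimizers of $E$ form a compact set which is
symmetric about $\pi/2$ and does not contain it. So for some $\delta>0$, $I$
has zeros in both $\{m>\delta\}$ and $\{m<-\delta\}$, and is bounded below by
a positive constant on $\{|m|\le\delta\}$. Let
$g:=\max\{-\delta,\min\{m_n,\delta\}\}$. The large deviation principle gives
$\mathrm{Var}(g)\ge e^{-o(n^2)}$ and $\cE(g)\le e^{-2cn^2}$ for some $c>0$ and
all large $n$. The bound on the spectral gap follows.
\end{proof}

\section{Concluding remarks}

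\subsection{Comparison with spheres}
Theorem \ref{general} has no analog for all compact symmetric spaces. On the
unit sphere $S^d$, where $r=d-1$, the function $\Psi=-arx_1^2/2$ has Hessian at
least $-ar$ for $a>0$. Under $\nu_\Psi$ the density of $x_1$ is proportional to
$e^{arx^2/2}(1-x^2)^{(d-2)/2}$. For fixed $a>1$ and large $d$ it has two peaks
separated by an exponentially deep valley. The spectral gap is then
exponentially small in $d$.

\subsection{Explicit constants}
For $\Psi=0$, formula \eqref{lambda} gives LSI$(4r/3)$ for the Haar measure of
every group in \S2. For class functions, the constant in Theorem \ref{sharp}
is not explicit, but the spectral gap of the eigenvalue distribution has an
explicit asymptotic bound. Since $\kappa$ and $\kappa'$ in \eqref{gap} can be
taken close to $-\rho$ and $\kappa_0$, for fixed $\rho\in(-\kappa_0,0]$ the
gap of $\tilde\nu_\Psi$ is at least
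\[
\Bigl(\rho+\frac1{\log4}-o(1)\Bigr)n\quad\text{as }n\to\infty,
\]
uniformly over smooth class functions with $\Hess(\Psi)\ge\rho n$.

\subsection{The optimal multiple of the Ricci curvature}
Let $a_*$ be the supremum of the numbers that can replace $51/50$ in Theorem
\ref{general}. Theorems \ref{general} and \ref{example} show that
\[
1.02\le a_*\le\frac1{\log2}=1.4426\ldots.
\]
We do not expect the lower bound to be sharp. We do not know whether Theorem
\ref{sharp} remains true on $\SU(n)$ without conjugation invariance.

\end{document}
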